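# From Curvature to Margins: Provably Efficient Bilevel Optimization through Maximum-Entropy Layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many models contain a layer that solves a maximum-entropy problem, such as entropic optimal transport. Training them is a stochastic bilevel problem. However, existing guarantees for finding a small hypergradient grow with the lower-level condition number, which can be exponential in the inverse temperature. We remove this dependence. The complexity is instead governed by an inverse margin $\chi$ of the $m$-dimensional constraint features, which depends on neither the scores nor the temperature. Using a sign argument from distributionally robust optimization, we first analyze a double-loop method with complexity $\mathcal O(m\chi^5\epsilon^{-4})$. We then design a single-loop clipped method with complexity $\mathcal O(m\chi^4\epsilon^{-3})$ after a warm start. We prove a lower bound $\tilde\Omega(\chi^4\epsilon^{-3})$ for all randomized algorithms, already with logarithmic $m$. We also show that polynomial dependence on $\chi$ is necessary for every feature set.

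## 1 Introduction

Layers that adjust softmax probabilities to meet moment constraints are used in matching, clustering and posterior regularization (Cuturi, 2013; Ganchev et al., 2010; Eisenberger et al., 2022). Mathematically, a sample $\xi$ has scores $s(\theta,\xi)\in\mathbb R^K$ and features $A(\xi)=[a_1,\dots,a_K]\in\mathbb R^{m\times K}$. With $\pi(\theta,\eta,\xi)=\mathrm{softmax}(s+A^\top\eta)$, training solves

$$
\begin{aligned}
\min_{\theta\in\mathbb R^n}\ &F(\theta):=f_0(\theta)+\mathbb E\,h\big(\theta,\pi(\theta,\eta^*(\theta),\xi),\xi\big),\\
&\eta^*(\theta)=\arg\min_{\eta\in\mathbb R^m}\Big\{g(\theta,\eta):=\mathbb E\log\sum_j e^{s_j+\langle a_j,\eta\rangle}\Big\}.
\end{aligned}\tag{1}
$$

The lower level is the dual of the Kullback–Leibler projection onto the constraint $\mathbb E[A\pi]=0$.

However, this lower level can be almost flat. Take two labels with features $\pm1$ and two equally likely score vectors $\pm(1,-1)/\lambda$. The curvature at the solution is then at most $4e^{-2/\lambda}$. Bounds that are polynomial in the condition number are therefore exponential in the inverse temperature $1/\lambda$. Dropping curvature assumptions is not possible in general, since Chen et al. (2024) showed that small hypergradients are intractable for merely convex lower levels. This leaves a basic question open:

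- *Can one find a stationary point of (1) with complexity independent of the lower-level condition number?*

On the algorithmic side, Yang et al. (2026) avoid a similar obstacle in distributionally robust optimization (DRO), where each objective has one scalar dual variable. Following Jin et al. (2021), they use the fact that a wrong dual variable moves all sample weights in the same direction. The gradient error is then bounded by the dual *residual*, however far the dual variable is from its optimum. Rescaling that residual and clipping the coupled updates removes their inner loop. In (1), the dual variables interact, and the hypergradient involves the inverse of a nearly singular Hessian. This raises a second question:

- *Does the residual argument survive coupling and implicit differentiation, and what is the resulting optimal complexity?*

**Our Contributions**

1. We introduce the inverse margin $\chi$ of the features. We bound the hypergradient error by residuals, with constants that depend only on $\chi$ and $m$. A double-loop method then has condition-free complexity $\mathcal O(m\chi^5\Delta\epsilon^{-4})$, where $\Delta$ is the initial gap.

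2. We give a single-loop method with leading complexity $\mathcal O(m\chi^4\Delta\epsilon^{-3})$. For transport layers this is, to our knowledge, the first stochastic guarantee for (1) that is polynomial in $1/\lambda$.

3. We prove that the product $\chi^4\Delta\epsilon^{-3}$ is optimal up to logarithms in the high-accuracy regime. We also show that a family of feature sets admits polynomial query complexity exactly when its inverse margin is polynomially bounded.

## 2 Related Works

**Stochastic bilevel optimization.** For strongly convex lower levels, variance reduction gives $\tilde{\mathcal O}(\epsilon^{-3})$ complexity times a polynomial in the condition number (Khanduri et al., 2021; Yang et al., 2021). Recent lower bounds for first-order oracles show that polynomial dependence on the condition number is necessary over the general class (Gu et al., 2026). Chen et al. (2024) replace strong convexity by a Polyak–Łojasiewicz condition, whose constant is also exponentially small in the example above. Our algorithm uses the three-variable scheme of Dagréou et al. (2022), the estimator of Cutkosky and Orabona (2019), and the normal map of Robinson (1992).

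**Differentiation through transport layers.** Pauwels and Vaiter (2023) prove that the derivatives of Sinkhorn's iterates converge, at a rate tied to a Hilbert-metric contraction factor. Eisenberger et al. (2022, Theorem 5) bound the error of implicit differentiation through the inverse of the smallest entry of the plan. Both quantities can deteriorate exponentially in $1/\lambda$.

**Weight-independent bounds.** Weighted least-squares solutions are bounded uniformly over the weights (Stewart, 1989; Todd, 1990; Ben-Tal and Teboulle, 1990), and $\chi$ is a margin form of that classical constant. Bansil and Kitagawa (2022) bound the change of semi-discrete transport cells by the change of their masses. This is an unregularized counterpart of our Lemma C.1(b).

## 3 Bilevel Optimization through Maximum-Entropy Layers

A *design* is a finite symmetric set $\mathcal D\subset\mathbb R^m\setminus\{0\}$ that spans $\mathbb R^m$ and whose vectors have norm at most $2$.

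**Definition 3.1 (Inverse margin).** The inverse margin of $\mathcal D$ is the smallest $\chi\ge1$ with the following property. For every $x\in\mathbb R^m$ there is $z$ with $\|z\|\le\chi$ and
$$\langle d,x\rangle\langle d,z\rangle\ge|\langle d,x\rangle|\qquad\text{for all }d\in\mathcal D .$$

In words, every linearly realizable labeling of $\mathcal D$ is realizable with margin $1/\chi$. There are finitely many labelings, so $\chi<\infty$.

**Assumption 3.2.** The expectations in (1) are finite, and the following hold.

- We have $\|a_j\|\le1$ and $a_j-a_l\in\mathcal D\cup\{0\}$ for all $j,l,\xi$.
- The function $f_0$ has a $1$-Lipschitz gradient. For every $\xi$, the functions $s_j$ and $h$ are $C^2$, with first and second derivatives bounded by $1$. For $h(\theta,p,\xi)$ these bounds refer to the norm $\|\theta\|+\|p\|_1$.
- The differences $a_j-a_l$ that occur with positive probability span $\mathbb R^m$. The function $g(\theta_0,\cdot)$ has a minimizer of norm at most $D$. Also $F(\theta_0)-\inf F\le\Delta$, where $\Delta\ge1$.

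Other derivative bounds reduce to these by rescaling. The last item makes $\eta^*(\theta)$ well defined for all $\theta$, but imposes no quantitative lower bound on curvature.

A *query* specifies $\theta$ and a fresh or previously drawn sample $\xi$. It returns $A(\xi)$ together with the values and first derivatives at $\theta$ of $f_0$, $s(\cdot,\xi)$ and $h(\cdot,p,\xi)$, for all $p$. Complexity is the number of queries needed to output $\hat\theta$ with $\mathbb E\|\nabla F(\hat\theta)\|\le\epsilon$.

**Example 3.3 (Transport).** Entropic transport to a distribution $b$ on $K$ points has $s_j=\log b_j-\mathrm{cost}_j(\theta,\xi)/\lambda$ and $a_j=(e_j-b)/\sqrt2\in\mathbf 1^\perp$, so $m=K-1$. Taking $z$ to be $\sqrt2$ times the centered rank vector of $x$ gives $\chi\le K^{3/2}$.

### 3.1 Residuals and Hyper-Stationarity

Let $J=\mathrm{diag}(\pi)-\pi\pi^\top$, $H=\mathbb E[AJA^\top]=\nabla^2_\eta g$ and $u=\nabla_ph(\theta,\pi,\xi)$. For a multiplier $v\in\mathbb R^m$, put $r=J(A^\top v-u)$ and
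$$X=\nabla f_0+\mathbb E[\nabla_\theta h-(\nabla s)^\top r],\qquad Z=\mathbb E[A\pi],\qquad \rho=\mathbb E[Ar].\tag{2}$$
Thus $Z=\nabla_\eta g$ and $\rho=H(v-v^*)$, where $v^*(\theta,\eta)=H^{-1}\mathbb E[AJu]$. Implicit differentiation gives $X=\nabla F(\theta)$ when $Z=\rho=0$. Throughout, $C$ and $c$ denote positive absolute constants.

**Lemma 3.4 (Condition-Free Convergence Criterion).** Under the first two items of Assumption 3.2, any points $(\theta,\eta,v)$ and $(\theta,\eta',v')$ satisfy
$$\|X-X'\|\le C\sqrt m\,\chi^2\|Z-Z'\|+2\chi(\|\rho\|+\|\rho'\|).\tag{3}$$
Consequently, under Assumption 3.2,
$$\|X-\nabla F(\theta)\|\le C\sqrt m\,\chi^2\|Z\|+2\chi\|\rho\|.\tag{4}$$

This lemma plays the role of the surrogate criterion of Yang et al. (2026). The vector $z$ in Definition 3.1 takes the place of the common sign in their scalar argument.

## 4 Double-Loop Method

The most direct use of Lemma 3.4 is to differentiate through the layer on a minibatch. Hats denote minibatch averages.

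> **Algorithm 1: Double-loop method.** For $t=0,\dots,T-1$:
> 1. Draw $N$ samples and query them at $\theta_t$.
> 2. Find $\eta$ with $\|\hat Z(\eta)\|\le\inf\|\hat Z\|+N^{-1/2}$.
> 3. Solve the least-squares normal equations $\hat\rho(\eta,v)=0$ for $v$.
> 4. Set $\theta_{t+1}=\theta_t-\alpha\hat X(\theta_t,\eta,v)$.

### 4.1 Convergence Analysis

**Theorem 4.1 (Convergence of Algorithm 1).** Let Assumption 3.2 hold and $\epsilon\le1$. For suitable $\alpha=\Theta(1/\chi)$, $N=\Theta(m\chi^4\epsilon^{-2})$ and $T=\Theta(\chi\Delta\epsilon^{-2})$,
$$\frac1T\sum_{t<T}\mathbb E\|\nabla F(\theta_t)\|^2\le\epsilon^2 .$$

The proof is in Appendix D. The query count $\mathcal O(m\chi^5\Delta\epsilon^{-4})$ depends on neither the curvature nor $D$.

- **No estimation of the dual solution.** The minibatch solution may be arbitrarily far from $\eta^*$, and the minibatch Hessian may be singular. The proof only uses that the population solution has small *empirical* residuals.

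## 5 Single-Loop Clipped Method

We now remove the inner solves. Fix a sufficiently large absolute constant $q$ and set
$$\Lambda=\sqrt m\,\chi,\qquad S=q\chi\Lambda,\qquad\tau=q^2\chi^2\Lambda,\qquad\alpha=\frac{\epsilon}{q^2S^2}.$$
Let $\bar v=v\min\{1,4\chi/\|v\|\}$ be the clipped multiplier. Define
$$G=(X,Z,Y),\qquad Y=\rho+v-\bar v,\qquad |G|^2=\|X\|^2+S^2\|Z\|^2+q\chi^2\|Y\|^2,$$
where $X$ and $\rho$ are evaluated at $\bar v$. Let $G_\xi$ be the one-sample version of $G$, obtained by dropping the expectations in (2).

> **Algorithm 2: Single-loop clipped method.** Initialize $\eta_0,v_0,\hat G_0$ as in Appendix E.1. For $t=0,\dots,T-1$, with $\hat G_t=(\hat X_t,\hat Z_t,\hat Y_t)$:
> 1. Set $\mu_t=\min\{1,\epsilon/|\hat G_t|\}$, $\alpha_t=\alpha\mu_t$ and $\beta_t=\epsilon\alpha_t$.
> 2. Set $\theta_{t+1}=\theta_t-\alpha_t\hat X_t$, $\ \eta_{t+1}=\eta_t-\tau\alpha_t\hat Z_t$ and $v_{t+1}=v_t-\tau\alpha_t\hat Y_t$.
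> 3. Draw one sample $\xi$ and set $\hat G_{t+1}=G_\xi(\theta_{t+1},\eta_{t+1},v_{t+1})+(1-\beta_t)\big(\hat G_t-G_\xi(\theta_t,\eta_t,v_t)\big)$.

The method clips in two places.

- **A shared factor for all updates.** Clipping keeps each step in the region where $H$ changes by a constant factor. Sharing the factor, in the spirit of Yang et al. (2026), preserves the ratios between the coupled updates.
- **A clipped multiplier.** Using $\bar v$ in both $X$ and $Y$ bounds their variances. It does not move the solution, because $\|v^*\|\le2\chi$.

### 5.1 Convergence Analysis

**Theorem 5.1 (Convergence of Algorithm 2).** Let Assumption 3.2 hold and $\epsilon\le1$. For suitable $T=\Theta(m\chi^4\Delta\epsilon^{-3})$,
$$\frac1T\sum_{t<T}\mathbb E\|\nabla F(\theta_t)\|\le36\epsilon .$$
Including initialization, the number of queries is $\mathcal O\big(m\chi^4\Delta\epsilon^{-3}+m\chi^6(1+D^2)\big)$.

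**Corollary 5.2 (Transport layers).** In Example 3.3, let $\lambda\le1$, and let the costs be $C^2$ with values in $[0,1]$ and first two derivatives bounded by $1$. Let $f_0$, $h$ and $\Delta$ be as in Assumption 3.2. Then $\mathcal O(K^7\Delta\lambda^{-3}\epsilon^{-3}+K^{11}\lambda^{-2})$ queries suffice, for every data distribution and every positive $b$.

The proofs are in Appendix E. They rest on two points.

- **Gaps in place of distances.** We never require $\eta_t$ or $v_t$ to approach their optima. We track their optimality gaps, whose drift is bounded by the residuals.
- **Movement in flat directions causes little noise.** The dual steps are $\tau$ times longer than the primal ones, but the noise they cause is controlled by their $H$-norm. Monotonicity lets the squared estimated residual pay for this movement. The device is related to the convex analysis of SARAH (Nguyen et al., 2017), and it gives the sharp power of $\chi$.

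## 6 Lower Bounds

Both results below apply to all randomized algorithms, including those that reuse samples.

**Theorem 6.1 (Every design).** For every design $\mathcal D$ and every $\epsilon\le1/64$, solving all instances with design $\mathcal D$ and $\Delta=1$ requires $\Omega(\chi^2\epsilon^{-2})$ queries.

We show in Lemma C.2 that $m\le4\chi^2$. At fixed $\epsilon$ and $\Delta$, Theorems 4.1 and 6.1 therefore place the complexity of every design between $c\chi^2$ and $C\chi^7$. This is the characterization announced in the introduction.

**Theorem 6.2 (Matching lower bound).** There are absolute constants $C,c$ such that the following holds. Let $\Delta\ge1$ and $k=\lceil C\log(2\chi\Delta/\epsilon)\rceil$. Suppose that $\chi\ge k$ and $\epsilon\le1/(k^3\chi)$. For some design with $m=2k$ and inverse margin $\chi$, solving all instances with $D\le\sqrt m$ requires at least
$$c\,k^{-7}\chi^4\Delta\,\epsilon^{-3}$$
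queries.

In this regime Theorem 5.1 uses $\mathcal O(k\chi^4\Delta\epsilon^{-3})$ queries, so the complexity is $\tilde\Theta(\chi^4\Delta\epsilon^{-3})$. The proof, in Appendix F, forces sequential discovery of hidden directions, as do the chains of Arjevani et al. (2023). Hiding dense directions behind weak signals is also the theme of the finite-sum preprint *Dense weak hiding* (2026).

## 7 Conclusion

We showed that the query complexity of training through a maximum-entropy layer is controlled by a margin of its features, whatever the lower-level curvature. A residual criterion and a clipped single-loop method attain the optimal joint dependence on the margin, the gap and the accuracy, up to logarithms.

## References

- Arjevani, Carmon, Duchi, Foster, Srebro and Woodworth (2023). Lower bounds for non-convex stochastic optimization. *Math. Program.*
- Bansil and Kitagawa (2022). Quantitative stability in the geometry of semi-discrete optimal transport. *IMRN*.
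- Ben-Tal and Teboulle (1990). A geometric property of the least squares solution of linear equations. *Linear Algebra Appl.*
- Chen, Xu and Zhang (2024). On finding small hyper-gradients in bilevel optimization: Hardness results and improved analysis. *COLT*.
- Cutkosky and Orabona (2019). Momentum-based variance reduction in non-convex SGD. *NeurIPS*.
- Cuturi (2013). Sinkhorn distances: Lightspeed computation of optimal transport. *NeurIPS*.
- Dagréou, Ablin, Vaiter and Moreau (2022). A framework for bilevel optimization that enables stochastic and global variance reduction algorithms. *NeurIPS*.
- *Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness* (2026). Preprint.
- Eisenberger, Toker, Leal-Taixé, Bernard and Cremers (2022). A unified framework for implicit Sinkhorn differentiation. *CVPR*.
- Ganchev, Graça, Gillenwater and Taskar (2010). Posterior regularization for structured latent variable models. *JMLR*.
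- Gu, Wu and Yang (2026). An $\Omega(\kappa_y^8\epsilon^{-6})$ lower bound for stochastic NC-SC bilevel optimization with first-order oracles. arXiv:2609.21905.
- Jin, Zhang, Wang and Wang (2021). Non-convex distributionally robust optimization: Non-asymptotic analysis. *NeurIPS*.
- Khanduri, Zeng, Hong, Wai, Wang and Yang (2021). A near-optimal algorithm for stochastic bilevel optimization via double-momentum. *NeurIPS*.
- Nemirovski, Juditsky, Lan and Shapiro (2009). Robust stochastic approximation approach to stochastic programming. *SIAM J. Optim.*
- Nguyen, Liu, Scheinberg and Takáč (2017). SARAH: A novel method for machine learning problems using stochastic recursive gradient. *ICML*.
- Pauwels and Vaiter (2023). The derivatives of Sinkhorn–Knopp converge. *SIAM J. Optim.*
- Robinson (1992). Normal maps induced by linear transformations. *Math. Oper. Res.*
- Stewart (1989). On scaled projections and pseudoinverses. *Linear Algebra Appl.*
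- Todd (1990). A Dantzig–Wolfe-like variant of Karmarkar's interior-point linear programming algorithm. *Oper. Res.*
- Yang, Ji and Liang (2021). Provably faster algorithms for bilevel optimization. *NeurIPS*.
- Yang, Zhuo, Chen, Huang and Zhou (2026). From dual tracking to clipping: Provably faster distributionally robust multi-objective optimization. arXiv:2605.05660.

# Appendix

## A Limitations and Future Work

The loss must depend on $\eta$ only through $\pi$, with bounded derivatives. This excludes the unsmoothed loss $-\log\pi_j$. Theorem 6.2 concerns the worst design of logarithmic dimension. It does not show that the factor $m$, or the powers of $K$ and $\lambda$ in Corollary 5.2, are optimal.

## B Notation for Convergence Analysis

Write $\sigma=s+A^\top\eta$, $a_{jl}=a_j-a_l$ and $\phi_{jl}=\phi_j-\phi_l$. Dots denote derivatives along a path. We have
$$\phi^\top J\phi'=\sum_{j<l}\pi_j\pi_l\,\phi_{jl}\phi'_{jl}=\mathrm{Cov}_\pi(\phi,\phi').$$
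Put $\|\phi\|_\pi^2=\phi^\top J\phi$ and $\|x\|_H^2=x^\top Hx$. We use the following elementary facts.

- We have $\|J\phi\|_1\le\|\phi\|_\pi\le\|\phi\|_\infty$ and $H\preceq I$.
- We have $\dot\pi=J\dot\sigma$, and $\log(\pi_j\pi_l)$ changes at rate at most $4\|\dot\sigma\|_\infty$.
- The quantity $\phi^\top\dot J\phi'$ is the joint third central moment of $\phi,\phi',\dot\sigma$ under $\pi$. Hence
$$|\phi^\top\dot J\phi'|\le2\|\phi\|_\infty\|\phi'\|_\pi\|\dot\sigma\|_\pi.\tag{5}$$

Bounded derivatives justify differentiating under expectations. Auxiliary symbols are local to each appendix section.

## C Relevant Properties of the Layer

**Lemma C.1 (Sign bound).** For fixed $\theta$:

(a) $\mathbb E\|JA^\top x\|_1\le2\chi\|Hx\|$ for every $x$.

(b) $\mathbb E\|\pi(\eta)-\pi(\eta')\|_1\le2\chi\|Z(\eta)-Z(\eta')\|$ for all $\eta,\eta'$.

*Proof.* Take $z$ from Definition 3.1. Then
$$\mathbb E\|JA^\top x\|_1\le2\,\mathbb E\sum_{j<l}\pi_j\pi_l|\langle a_{jl},x\rangle|\le2\langle z,Hx\rangle,$$
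which proves (a). The vector $z$ depends only on $x$. Taking $x=\eta-\eta'$ and integrating this display along the segment proves (b). ∎

**Lemma C.2 (Weighted least squares).** Let $\|\phi(\xi)\|_\infty\le1$ and $v=H^{-1}\mathbb E[AJ\phi]$. Then $\|v\|\le2\chi$. Along a path with $\|\dot\sigma\|_\infty,\|\dot\phi\|_\infty\le\ell$, we have $\|\dot v\|\le C\Lambda\ell$. Moreover, $\sqrt m\le2\chi$.

*Proof.* Let $B$ be a matrix whose columns form a basis drawn from $\mathcal D$. Applying Definition 3.1 to $x=B^{-\top}y$ gives $\|y\|_1\le\chi\|By\|$ for all $y$. By duality, $\|B^{-\top}y\|\le\chi\|y\|_\infty$. Averaging over signs shows that some sign vector has $\|By\|\le2\sqrt m$, which proves the last claim.

For $d\in\mathcal D$ let $c_d=\mathbb E\sum_{j<l}\pi_j\pi_l\mathbf 1\{a_{jl}=d\}$, and let $\bar\phi_d\in[-2,2]$ be the corresponding weighted average of $\phi_{jl}$. We discard those $d$ with $c_d=0$; this set does not change along a path. Then $H=\sum_dc_ddd^\top$ and $Hv=\sum_dc_d\bar\phi_dd$. Cramer's rule and the Cauchy–Binet formula give the classical identity (Ben-Tal and Teboulle, 1990)
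$$v=\sum_BP(B)\,v_B,\qquad v_B=B^{-\top}\bar\phi_B,\qquad P(B)=\frac{\det(B)^2\prod_{d\in B}c_d}{\det H},$$
where $P$ is a probability distribution on bases. Since $\|v_B\|\le2\chi$, we get $\|v\|\le2\chi$.

Put $\lambda_d=\dot c_d/c_d$. Then $|\lambda_d|\le4\ell$, and $\bar\phi_d$ changes at rate at most $10\ell$. Differentiating the identity gives
$$\dot v=\mathbb E_P\,\dot v_B+\mathrm{Cov}_P\Big(v_B,\sum_{d\in B}\lambda_d\Big).$$
The variance of $\sum_{d\in B}\lambda_d$ is the second derivative of $\log\det\sum_dc_de^{t\lambda_d}dd^\top$ at $t=0$. It is therefore at most $\mathrm{tr}(H^{-1}\sum_dc_d\lambda_d^2dd^\top)\le16m\ell^2$. Hence $\|\dot v\|\le10\chi\ell+8\sqrt m\chi\ell$. ∎

Since $\|u\|_\infty\le1$ and $\|\dot u\|_\infty\le\|\dot\theta\|+\|\dot\pi\|_1$, it follows that
$$\|v^*\|\le2\chi,\qquad v^*\text{ is }C\Lambda\text{-Lipschitz in }(\theta,\eta).\tag{6}$$

**Lemma C.3 (Smoothness).** The function $F$ is $C\chi$-smooth. The gap $\Gamma=g-\min_\eta g$ is $C$-smooth in $(\theta,\eta)$ and satisfies $\|\nabla_\theta\Gamma\|\le2\chi\|Z\|$.

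*Proof.* Move $\theta$ along a line at unit speed, with $\eta=\eta^*(\theta)$. Differentiating the constraint gives $\mathbb E[AJ\dot\sigma]=0$ and $\mathbb E[A\ddot\pi]=0$. The first identity yields $\mathbb E\|\dot\sigma\|_\pi^2=\mathbb E[\dot s^\top J\dot\sigma]$, so
$$\mathbb E\|\dot\pi\|_1^2\le\mathbb E\|\dot\sigma\|_\pi^2\le1.$$
Let $\tilde u=u-A^\top v^*$. Then $\|\tilde u\|_\infty\le3\chi$ and $\mathbb E[AJ\tilde u]=0$. Thus
$$\mathbb E[u^\top\ddot\pi]=\mathbb E[\tilde u^\top\ddot\pi]=\mathbb E[\tilde u^\top J\ddot s+\tilde u^\top\dot J\dot\sigma],$$
which has magnitude at most $9\chi$ by (5). The remaining term in the second derivative of $\mathbb Eh$ has magnitude at most $\mathbb E(1+\|\dot\pi\|_1)^2\le4$. This proves the first claim.

The second derivative of $\min_\eta g$ is $\mathbb E[\pi^\top\ddot s+\dot s^\top J\dot\sigma]\in[-1,2]$, and $g$ has a bounded Hessian. Finally, $\nabla_\theta\Gamma=\mathbb E[(\nabla s)^\top(\pi(\eta)-\pi(\eta^*))]$, so Lemma C.1(b) applies. ∎

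**Proof of Lemma 3.4.** Project the features onto the span of the differences that occur. This changes none of $\pi$, $X$, $\rho$ and $Z-Z'$, and increases neither $m$ nor $\chi$. We may therefore assume $H\succ0$.

The range of $Z(\theta,\cdot)$ is the set of $b$ for which $g(\theta,\cdot)-\langle b,\cdot\rangle$ is coercive. This set is open and convex. It does not depend on $\theta$, because $g$ is $1$-Lipschitz in $\theta$. For such $b$, let $\eta_b(\theta)$ solve $Z=b$, and let $F_b$ be the objective in (1) with $\eta_b$ in place of $\eta^*$. Implicit differentiation gives
$$\nabla_\theta F_b=X(\theta,\eta_b,v^*),\qquad\nabla_bF_b=v^*(\theta,\eta_b(\theta)).$$
When $\theta$ moves, $\dot\eta_b=-H^{-1}\mathbb E[AJ\dot s]$, so $\eta_b$ is $2\chi$-Lipschitz by Lemma C.2. By (6), $\nabla_bF_b$ is then $C\chi\Lambda$-Lipschitz in $\theta$. Integrating from $b'$ to $b$ shows that $F_b-F_{b'}$ is $C\chi\Lambda\|b-b'\|$-Lipschitz.

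Now take $b=Z$ and $b'=Z'$. Lemma C.1(a) gives
$$\|X-\nabla_\theta F_b\|\le\mathbb E\|JA^\top(v-v^*)\|_1\le2\chi\|\rho\|,$$
and likewise for $X'$. The triangle inequality proves (3). Choosing $Z'=\rho'=0$ proves (4). ∎

## D Convergence of Algorithm 1

**Proof of Theorem 4.1.** Condition on $\theta_t$. At the population solution $(\eta^*,v^*)$, the vectors $\hat Z$, $\hat\rho$ and $\hat X-\nabla F$ are averages of independent centered terms. Their second moments are at most $1/N$, $C\chi^2/N$ and $C\chi^2/N$, respectively.

The computed pair satisfies $\|\hat Z(\eta)\|\le\|\hat Z(\eta^*)\|+N^{-1/2}$ and $\hat\rho=0$. Applying (3) to the empirical distribution and these two pairs gives
$$\mathbb E\|\hat X(\theta_t,\eta,v)-\nabla F(\theta_t)\|^2\le Cm\chi^4/N.$$
For $\alpha\le c/\chi$, Lemma C.3 yields
$$F(\theta_{t+1})\le F(\theta_t)-\tfrac\alpha2\|\nabla F(\theta_t)\|^2+\tfrac\alpha2\|\hat X-\nabla F(\theta_t)\|^2.$$
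After summing, the average squared gradient is at most $2\Delta/(\alpha T)+Cm\chi^4/N\le\epsilon^2$. ∎

## E Convergence Analysis of Algorithm 2

In this section $C$ does not depend on $q$. Define
$$w=v-\bar v,\qquad Q=\tfrac12\|\bar v-v^*\|_H^2,\qquad\mathsf n=|\hat G|,\qquad\mathsf e=|\hat G-G|,$$
and the seminorm $[G]^2=\|Z\|^2+\|Y\|^2/(q\chi^2)$. Since $S^2\ge q^2\chi^4$ and $\Lambda\le2\chi^2$, every triple satisfies
$$\tau[G]^2\le2|G|^2.\tag{7}$$
By (6), $2\chi\|w\|\le\langle w,\bar v-v^*\rangle\le\langle Y,\bar v-v^*\rangle\le6\chi\|Y\|$. Together with (4), this gives, for large $q$,
$$\|\rho\|\le4\|Y\|,\qquad\|\nabla F\|\le2|G|\le2(\mathsf n+\mathsf e).\tag{8}$$
Our Lyapunov function is
$$V=F+\Lambda\Gamma+\frac{Q}{q\Lambda}+\frac{\tau}{2q}[\hat G]^2+\frac2\epsilon\mathsf e^2 .$$

### E.1 Initialization and Proof of Theorem 5.1

We use the standard guarantee for averaged projected SGD (Nemirovski et al., 2009). For a convex objective, stochastic gradients bounded by $L$, and initial distance at most $R$ from a minimizer, $N$ steps give expected gap at most $LR/\sqrt N$.

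1. Run $\lceil\tau^2D^2\rceil$ steps on $g(\theta_0,\cdot)$ from $0$. This gives $\eta_0$ with $\mathbb E\Gamma_0\le1/\tau$.
2. Run $\lceil\tau^2\rceil$ steps on $Q$ over $\|v\|\le2\chi$ from $0$, using the gradients $Ar$, whose norm is at most $3\chi$. This gives $v_0$ with $\mathbb EQ_0\le6\chi^2/\tau$.
3. Let $\hat G_0$ average $\lceil S^2/\epsilon\rceil$ fresh samples. By (9) below, $\mathbb E\mathsf e_0^2\le C\epsilon$.

Since $H\preceq I$, we have $\|Z_0\|^2\le2\Gamma_0$ and $\|Y_0\|^2\le2Q_0$. With (7), this gives $\mathbb EV_0-\inf F\le\Delta+C$.

Sum Lemma E.2 below over $T=\lceil(\Delta+C)/(\alpha\epsilon^2)\rceil$ steps. For a uniformly random $t<T$,
$$\mathbb E[\mu_t(\mathsf n_t^2+\mathsf e_t^2)]\le8\epsilon^2.$$
The clipping rule gives $\mu_t\mathsf n_t^2\ge\epsilon\mathsf n_t-\epsilon^2$, so $\mathbb E\mathsf n_t\le9\epsilon$. It also gives $\mathbb E\mu_t^{-1}\le1+\mathbb E\mathsf n_t/\epsilon\le10$. By Cauchy–Schwarz, $\mathbb E\mathsf e_t\le\sqrt{80}\,\epsilon$. Now (8) yields the bound $36\epsilon$. Each iteration uses two queries and $\tau^2=q^4m\chi^6$, which gives the stated count. ∎

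**Proof of Corollary 5.2.** Substitute $\theta=\lambda\vartheta$. Assumption 3.2 holds in the variable $\vartheta$, and the target accuracy becomes $\lambda\epsilon$. The marginal constraints imply that the coordinates of $\eta^*/\sqrt2$ differ by at most $1/\lambda$, so $D\le\sqrt{2K}/\lambda$. Apply Theorem 5.1 with $m<K$ and $\chi\le K^{3/2}$. ∎

### E.2 Descent Lemma of Algorithm 2

Fix an iteration and condition on the past. The prefix $\delta$ denotes the increment over this iteration, and $J,H$ refer to its starting point. Put
$$\ell=\|\delta\theta\|+\|\delta\eta\|,\qquad\omega^2=\|\delta\theta\|^2+\|\delta\eta\|_H^2,$$
$$\zeta^2=\|\delta\bar v\|_H^2+\|\delta w\|^2,\qquad\Omega^2=\omega^2+\frac{\zeta^2}{q\chi^2}.$$
For large $q$, the updates and the clipping rule give
$$\tau\alpha_t\le q^{-2},\qquad\|\delta\theta\|\le\alpha_t\mathsf n,\qquad\ell\le2q\chi\alpha_t\mathsf n\le\tfrac18,\qquad\|\delta v\|\le\frac{\tau\alpha_t\mathsf n}{\sqrt q\,\chi}.$$
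The map $v\mapsto\bar v$ is a Euclidean projection. Hence $\langle\delta\bar v,\delta w\rangle\ge0$ and $\|\delta\bar v\|,\|\delta w\|\le\|\delta v\|$.

**Lemma E.1 (Noise and monotonicity).** For large $q$,
$$\mathbb E[G_\xi-G]^2\le C,\qquad\mathbb E|G_\xi-G|^2\le CS^2,\tag{9}$$
$$\mathbb E[\delta G_\xi]^2\le C\Omega^2,\qquad\mathbb E|\delta G_\xi|^2\le CS^2\Omega^2,\tag{10}$$
$$\langle\delta\eta,\delta Z\rangle+\frac{\langle\delta v,\delta Y\rangle}{q\chi^2}\ge\frac{\Omega^2}8-\|\delta\theta\|^2.\tag{11}$$
Here $\mathbb E[\cdot]^2$ is the expected squared seminorm.

*Proof.* The bounds $\|A\pi\|\le1$ and $\|r\|_1\le5\chi$ give (9).

Move $(\theta,\eta)$ along the segment between the iterates. Since $\ell\le1/8$, the matrix $J$ stays within a factor $2$ of its initial value in the Loewner order. Let $\omega_\xi=\|\delta\theta\|+\|A^\top\delta\eta\|_\pi$, so that $\mathbb E\omega_\xi^2\le2\omega^2$. Along the segment, each of $\|\dot\sigma\|_\pi$, $\|\dot\pi\|_1$ and $\|\dot u\|_\infty$ is at most $C\omega_\xi$.

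Change $\bar v$ first and then $(\theta,\eta)$. By (5),
$$\delta r=JA^\top\delta\bar v+\Xi,\qquad|\phi^\top\Xi|\le C\chi\,\omega_\xi\|\phi\|_\pi\quad\text{for all }\phi.$$
It follows that $\|\delta Z_\xi\|\le C\omega_\xi$ and
$$\|\delta X_\xi\|,\ \|\delta Y_\xi\|\le C\chi\omega_\xi+\|A^\top\delta\bar v\|_\pi+\|\delta w\|.$$
Squaring and taking expectations proves (10).

Next, integrate $\dot Z=\mathbb E[AJ(A^\top\delta\eta+\dot s)]$ and use Young's inequality to get
$$\langle\delta\eta,\delta Z\rangle\ge\omega^2/4-\|\delta\theta\|^2.$$
Finally, $\delta Y=H\delta\bar v+\delta w+\mathbb E[A\Xi]$. From $H\preceq I$ and $\langle\delta\bar v,\delta w\rangle\ge0$ we get $\langle\delta v,H\delta\bar v+\delta w\rangle\ge\zeta^2/2$ and $\|\delta v\|_H\le\sqrt2\zeta$. Therefore
$$\langle\delta v,\delta Y\rangle\ge\zeta^2/2-C\chi\omega\zeta\ge\zeta^2/4-C\chi^2\omega^2.$$
Combining the last two displays proves (11). ∎

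**Lemma E.2 (Descent Lemma).** For large $q$,
$$\mathbb E\,\delta V\le-\tfrac14\alpha_t(\mathsf n^2+\mathsf e^2)+\alpha_t\epsilon^2.$$

*Proof.* **Part I: The objective and the two gaps.** Lemma C.3, (4) and (8) give
$$\delta F\le\langle X,\delta\theta\rangle+C\chi(\Lambda\|Z\|+\|Y\|)\|\delta\theta\|+C\chi\|\delta\theta\|^2,$$
$$\delta\Gamma\le\langle Z,\delta\eta\rangle+2\chi\|Z\|\|\delta\theta\|+C\ell^2.$$
The new value of $Q$ is at most $e^{4\ell}\tilde Q$, where
$$\tilde Q=Q+\langle\rho,\delta\bar v-\delta v^*\rangle+\tfrac12\|\delta\bar v-\delta v^*\|_H^2\le2Q+\|\delta\bar v-\delta v^*\|^2.$$
By (6), $Q\le3\chi\|\rho\|$ and $\|\delta v^*\|\le C\Lambda\ell$. The projection inequality at the new point gives $\langle w+\delta w,\delta\bar v\rangle\ge0$, so $-\langle w,\delta\bar v\rangle\le\|\delta v\|^2$. Using $\rho=Y-w$ and (8), we obtain
$$\delta Q\le\langle Y,\delta v\rangle+\|Y\|\|\delta w\|+C\Lambda\ell\|Y\|+C\|\delta v\|^2+C\Lambda^2\ell^2.$$

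Add these three bounds with weights $1$, $\Lambda$ and $1/(q\Lambda)$. The terms fall into four groups.

- The linear terms sum to $-\alpha_t\langle G,\hat G\rangle$ in the inner product of $|\cdot|$. This is at most $\alpha_t(\mathsf e^2-\mathsf n^2)/2$.
- Since $\|Z\|\le|G|/S$ and $\|Y\|\le|G|/(\sqrt q\chi)$, each of $\chi\Lambda\|Z\|\|\delta\theta\|$, $\chi\|Y\|\|\delta\theta\|$ and $\ell\|Y\|/q$ is at most $2\alpha_t\mathsf n|G|/\sqrt q$.
- Each of $\chi\|\delta\theta\|^2$, $\Lambda\ell^2$ and $\|\delta v\|^2/(q\Lambda)$ is at most $4\tau\alpha_t^2\mathsf n^2\le4\alpha_t\mathsf n^2/q^2$.
- The remaining term satisfies $\|Y\|\|\delta w\|/(q\Lambda)\le|G|\Omega/q\le\Omega^2/(20q\alpha_t)+5\alpha_t|G|^2/q$.

Consequently,
$$\delta\Big(F+\Lambda\Gamma+\frac Q{q\Lambda}\Big)\le\frac{\alpha_t}2(\mathsf e^2-\mathsf n^2)+\frac{C\alpha_t}{\sqrt q}(\mathsf n^2+\mathsf e^2)+\frac{\Omega^2}{20q\alpha_t}.\tag{12}$$

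**Part II: The estimated residuals.** We have $\delta\hat G=\delta G_\xi+\beta_t(G_\xi-\hat G)$ and $(\hat Z,\hat Y)=-(\delta\eta,\delta v)/(\tau\alpha_t)$. Expand the square and apply (7) and Lemma E.1:
$$
\begin{aligned}
\tfrac\tau2\,\mathbb E\,\delta\big([\hat G]^2\big)&\le-\frac{\Omega^2}{8\alpha_t}+\alpha_t\mathsf n^2+2\beta_t\mathsf n\mathsf e+C\tau(\Omega^2+\beta_t^2)+C\beta_t^2\mathsf e^2\\
&\le-\frac{\Omega^2}{10\alpha_t}+C\alpha_t(\mathsf n^2+\mathsf e^2+\epsilon^2).
\end{aligned}\tag{13}
$$
The second line uses $\tau\alpha_t\le q^{-2}$ and $\beta_t=\epsilon\alpha_t$.

**Part III: The estimation error.** The new error equals
$$(1-\beta_t)(\hat G-G)+(\delta G_\xi-\delta G)+\beta_t(G_\xi-G),$$
and its last two terms are centered. By (9), (10) and $\alpha_t\le\epsilon/(q^2S^2)$,
$$\frac2\epsilon\,\mathbb E\,\delta(\mathsf e^2)\le-2\alpha_t\mathsf e^2+\frac{C\Omega^2}{q^2\alpha_t}+\frac{C\alpha_t\epsilon^2}{q^2}.\tag{14}$$

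Add (12), (14) and $1/q$ times (13). For large $q$ the coefficient of $\Omega^2$ is negative, and the other terms give the claim. ∎

## F Proofs of the Lower Bounds

All samples in this section have two labels, $+$ and $-$.

### F.1 Proof of Theorem 6.1

By hard-margin duality, some realizable labeling of $\mathcal D$ has signed convex hull at distance in $(0,2/\chi]$ from the origin. The nearest point lies in a supporting hyperplane that avoids the origin. By Carathéodory's theorem, it is a convex combination of linearly independent vectors of $\mathcal D$. Extend these to a basis $d_1,\dots,d_m$ and perturb the weights. We obtain weights $c_i>0$ with sum $1$ such that $p=\sum_ic_id_i$ has norm at most $3/\chi$.

Let $\beta=\pm32\epsilon$, and let all scores be zero. With probability $c_i/2$, the features are $\pm d_i/2$. With probability $1/2$, both features equal $-\varsigma p/\|p\|$, where $\varsigma$ is a random sign with mean $\beta\|p\|/2$. By linear independence, $Z=0$ holds exactly when $\pi_+-\pi_-=\beta$ on every sample of the first kind.

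Take $\theta\in\mathbb R$, $\theta_0=0$, $f_0=\theta^2/2$ and $h=\frac14(\pi_+-\pi_-)\sin\theta$. The two instances have $F_\pm'(\theta)=\theta\pm4\epsilon\cos\theta$, so $|F_+'|+|F_-'|\ge4\epsilon$ everywhere.

Their sample laws have KL divergence at most $C\epsilon^2/\chi^2$. With at most $c\chi^2\epsilon^{-2}$ queries, Pinsker's inequality bounds the total variation between the output laws by $1/3$. The two expected errors then sum to at least $8\epsilon/3>2\epsilon$. ∎

### F.2 Proof of Theorem 6.2

Set
$$\nu=\frac{\sqrt m}{2\chi},\qquad\beta_0=k\epsilon,\qquad\ell=k^2\epsilon,\qquad R=C_1k,\qquad M=\Big\lfloor\frac{\Delta}{\ell R}\Big\rfloor,$$
where the absolute constant $C_1$ is fixed in Part III. The constant in the definition of $k$ is chosen last. Thus $k$ and $M$ are large, $\nu\le k^{-1/2}$, and $e^{-2k}\le\nu^3$. Terms $o(1)$ vanish uniformly as $k\to\infty$.

**Part I: A hidden descent direction.** Let $\Psi(t)=0$ for $t\le0$, and let $\Psi'(t)=\min\{2t,t+\ell,R\}$ for $t\ge0$. For a unit vector $z\in\mathbb R^k$, define
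$$W_z(x)=\tfrac12\|x\|^2-\Psi(t),\qquad t=2\langle z,x\rangle-\|x\|\le\|x\|.$$
If $t\le0$, the value and gradient of $W_z$ do not depend on $z$. In general,
$$\nabla W_z(x)=\big(\|x\|+\Psi'(t)\big)\frac x{\|x\|}-2\Psi'(t)z.\tag{15}$$
We need three properties.

(i) *$W_z$ is $21$-smooth and $W_z\ge-\ell R$.* The gradient is continuous at $0$ and locally Lipschitz elsewhere, with derivative at most $1+9\Psi''+\Psi'/\|x\|\le21$. Also $W_z(x)\ge\frac12\|x\|^2-\Psi(\|x\|)\ge-\ell R$.

(ii) *If $\zeta=\|\nabla W_z(x)\|<\ell/3$, then $x$ is within $5\zeta$ of $0$ or $Rz$.* This is clear for $t\le0$. For $t>0$, let $x_\perp$ be the component of $x$ orthogonal to $z$. Equation (15) gives $\|x_\perp\|\le\zeta$ and $|\|x\|-\Psi'(t)|\le\zeta$. Hence $\|x\|-t\le2\zeta$ and $\|x-tz\|\le2\zeta$. It follows that $|\min\{t,\ell,R-t\}|=|\Psi'(t)-t|\le3\zeta$, so $t$ is within $3\zeta$ of $0$ or $R$.

(iii) *If $\|x\|\le R$, then $\langle\nabla W_z(x),z\rangle\le\frac12\|\nabla W_z(x)\|$.* Again this is clear for $t\le0$. Otherwise let $\gamma>1/2$ be the cosine between $x$ and $z$. Since $\Psi'(t)\ge t$, the $z$-component of (15) is at most $(1-\gamma)\|x\|$. The orthogonal component has norm at least $\sqrt{1-\gamma^2}\|x\|\ge\sqrt3(1-\gamma)\|x\|$.

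**Part II: A scalar layer.** Given inputs $y$ and $\omega\ge0$, consider the following one-dimensional lower level. Here $\varsigma$ is a random sign with mean $\nu^2\beta$, where $|\beta|\le\beta_0$.

| Type | Probability | Features | Scores |
|---|---|---|---|
| 1 | $1/3$ | $\pm\nu$ | $\pm y$ |
| 2 | $\nu^2/3$ | $\pm1$ | $\pm1$ |
| 3 | $1/3$ | $\pm1$ | $\mp\varsigma\omega$ |

The remaining samples have zero features and scores. The solution $\eta$ is the unique root of
$$\nu\tanh(y+\nu\eta)+\nu^2\tanh(1+\eta)+\mathbb E\tanh(\eta-\varsigma\omega)=0.\tag{16}$$
Let $\psi(y,\omega,\beta)=\tanh(y+\nu\eta)$, which is $\pi_+-\pi_-$ on type 1. Put
$$c_1=\mathrm{sech}^2(y+\nu\eta),\qquad c_2=\mathrm{sech}^2(1+\eta)+\nu^{-2}\,\mathbb E\,\mathrm{sech}^2(\eta-\varsigma\omega),$$
and $c_3=\frac12[\tanh(\eta+\omega)-\tanh(\eta-\omega)]$. Differentiating (16) gives
$$\nu\,\partial_y\eta=-\frac{c_1}{c_1+c_2},\qquad|\partial_\omega\eta|\le1,\qquad\partial_\beta\psi=\nu\,\frac{c_1c_3}{c_1+c_2}.$$
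The partial derivatives of $\log c_1$, $\log c_2$ and $c_3$ in $(\eta,y,\omega)$ are bounded by $2$. Therefore, everywhere,
$$|\partial_\beta\psi|\le\nu,\qquad|\partial_y\partial_\beta\psi|+|\partial_\omega\partial_\beta\psi|\le C.\tag{17}$$

Now let $\omega=k$ and $|y|\le\nu/k$. On $|\eta|\le1$, the left side of (16) divided by $\nu^2$ equals $\eta+\tanh(1+\eta)+o(1)$. Its root is thus $\eta_\infty+o(1)$ for an absolute constant $\eta_\infty\in(-1,0)$. The functions $c_1,c_2,c_3$ converge to $1,\mathrm{sech}^2(1+\eta),1$, together with their $\eta$-derivatives. Writing $\bar c=\mathrm{sech}^2(1+\eta_\infty)$, we obtain
$$\partial_y\partial_\beta\psi=-c_0+o(1),\qquad c_0=\frac{2\bar c\,\tanh(1+\eta_\infty)}{(1+\bar c)^3}>0.\tag{18}$$
A bias of $\nu^2\beta$ in the data thus changes the derivative of the layer by order $\beta$.

**Part III: The hard instance.** Draw $z_1,\dots,z_M$ independently and uniformly from $\{\pm k^{-1/2}\}^k$. Let $\theta=(x_1,\dots,x_M)\in(\mathbb R^k)^M$, $\theta_0=0$ and
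$$f_0(\theta)=\tfrac1{21}\sum_jW_{z_j}(x_j).$$
For $I\subseteq[M]$, the *vertex* $\theta_I$ has blocks $Rz_j$ for $j\in I$ and $0$ otherwise. For $I\ne[M]$, let $j(I)$ be the smallest index outside $I$, and let $\mathcal B_I$ be the ball of radius $R/3$ around $\theta_I$. These balls are disjoint.

Fix a smooth cutoff $\varphi$ with values in $[0,1]$, equal to $1$ on $[0,1/6]$ and to $0$ on $[1/4,\infty)$. On $\mathcal B_I$ set
$$\omega=k\,\varphi(\|\theta-\theta_I\|/R),\qquad y_i=\omega\,x_{j(I),i}/R\quad(i\in[k]).$$
Outside the balls set $\omega=y_i=0$. For large $C_1$, the first two derivatives of these functions are bounded by $1$.

Each $i\in[k]$ has two copies of the scalar layer with inputs $(y_i,\omega)$, called *signal* and *reference*. Each copy uses its own coordinate of $\eta$. A sample picks one of the $m=2k$ copies uniformly, and then a type. It carries independent signs $\varsigma_1,\dots,\varsigma_M$ and uses $\varsigma_{j(I)}$ on $\mathcal B_I$. In signal copy $i$, the mean of $\varsigma_j$ is $\nu^2\beta_0\,\mathrm{sign}(z_{j,i})$. In reference copies it is zero.

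On type 1, the loss is $\pi_+-\pi_-$ for signal copies and its negative for reference copies. All other losses are zero.

The design is $\{\pm2e_i,\pm2\nu e_i:i\in[m]\}$, whose inverse margin is $\sqrt m/(2\nu)=\chi$. We have $F=f_0+\Pi$, where $\Pi=0$ outside the balls and, on $\mathcal B_I$,
$$\Pi=\frac1{3m}\sum_{i=1}^k\Big[\psi\big(y_i,\omega,\beta_0\,\mathrm{sign}(z_{j(I),i})\big)-\psi(y_i,\omega,0)\Big].$$
By (17), $|\Pi|\le\nu\beta_0$ and $\|\nabla\Pi\|\le Ck\epsilon$. With (i), this gives $F(0)-\inf F\le\Delta$. Part II gives $D\le\sqrt m$. Hence Assumption 3.2 holds.

Say that $\theta$ *hits* $j$ if $\langle z_j,x_j\rangle>\|x_j\|/2$. We claim that
$$\|\nabla F(\theta)\|\le4\epsilon\quad\Longrightarrow\quad\theta\text{ hits every }j\in[M].\tag{19}$$
Such a point has $21\|\nabla f_0\|\le Ck\epsilon<\ell/3$. By (ii), it is within $Ck\epsilon\le\nu/k$ of some vertex $\theta_I$. Suppose $I\neq[M]$, and let $j=j(I)$. Near this point $\omega=k$ and $y_i=x_{j,i}/C_1$, so (18) gives
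$$\nabla_{x_j}\Pi=-c\sqrt k\,\epsilon\,(z_j+o(1)),$$
with the error measured in Euclidean norm. By (iii), $\nabla_{x_j}f_0$ is zero or makes an angle of at least $60^\circ$ with $z_j$. Therefore
$$\|\nabla_{x_j}F\|\ge\big(\tfrac{\sqrt3}2-o(1)\big)c\sqrt k\,\epsilon>4\epsilon,$$
a contradiction. So $I=[M]$, which proves (19).

**Part IV: Counting queries.** Let $N_0=\lfloor1/(8\nu^4\beta_0^2)\rfloor$, and consider an algorithm that uses $N<MN_0/4$ queries. Treat its output as query $N+1$, and let it continue querying arbitrarily afterwards. By Hoeffding's inequality, a point independent of $z_j$ hits $j$ with probability at most $e^{-k/8}$.

Run the algorithm against a modified oracle with phases $j=1,\dots,M$. In phase $j$, this oracle replaces $W_{z_l}$ by $\frac12\|\cdot\|^2$ for all $l\ge j$. It keeps only the balls with $I\subseteq[j-1]$. The first query that hits $j$ ends the phase and is passed, unanswered, to the next one. After phase $M$, the true oracle is used.

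Every point of $\mathcal B_I$ hits all indices in $I$. An answer in phase $j$ is therefore correct unless the query hits some $l>j$. Everything that happens before phase $l$ is independent of $z_l$. Hence the modified and true runs agree through the output, except with probability at most $(N+1)Me^{-k/8}\le1/4$.

Now fix $j$. Condition on the algorithm's randomness, on the copies and types of all samples, and on all vectors $z_l$ and signs $\varsigma_l$ with $l<j$. These determine the earlier phases and leave $z_j$ uniform. Each answer in phase $j$ reveals at most one new sign $\varsigma_j$, even when a sample is reused.

Compare this phase with the experiment in which those signs are unbiased. Over $N_0$ answers, the KL divergence is at most $N_0\nu^4\beta_0^2\le1/8$, so the total variation is at most $1/4$. In the unbiased experiment the queries are independent of $z_j$. One of the first $N_0+1$ of them hits $j$ with probability at most $(N_0+1)e^{-k/8}\le1/4$.

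Thus each phase ends before giving $N_0$ answers with conditional probability at most $1/2$. Finishing all phases within $N<MN_0/4$ answers requires more than $3M/4$ such early endings. By the Azuma–Hoeffding inequality, this has probability at most $e^{-M/8}\le1/4$.

With probability at least $1/2$, the true output therefore fails to hit some index. By (19), $\mathbb E\|\nabla F(\hat\theta)\|\ge2\epsilon$ on average over $z_1,\dots,z_M$, and hence for some fixed instance. Finally,
$$\frac{MN_0}4\ge c\,\frac{\Delta}{k^3\epsilon}\cdot\frac{\chi^4}{k^4\epsilon^2}=c\,k^{-7}\chi^4\Delta\,\epsilon^{-3},$$
which completes the proof. ∎
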